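# ALMOST SURE CONVERGENCE WITHOUT AN EXPLORATION FLOOR: A QUANTILE THRESHOLD FOR THE TREE-STRUCTURED PARZEN ESTIMATOR UNDER NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tree-structured Parzen estimator (TPE) fits one kernel density to the best fraction $\gamma$ of its observations and another to the rest. It draws $k$ candidates from the first and evaluates the one with the largest density ratio. We determine its limit when evaluations are noisy. We work on a box, with an uncapped good set, Gaussian kernels sharing a deterministic and regularly shrinking bandwidth (for example $j^{-1/(n+4)}$ at step $j$ in dimension $n$), and responses with a positive, Hölder continuous density. For every $k\ge2$ and the standard equal prior weights there is a phase transition at $\gamma=1/2$. If $\gamma<1/2$, TPE concentrates almost surely on the global maximizers of the upper $\gamma$-quantile of the response, with no replication, confidence bonus or $\epsilon$-greedy step. Under additive noise with a fixed law, its average regret therefore tends to zero. If $\gamma>1/2$, then on every instance the entire run stays in any prescribed nonempty open set with positive probability. For $k=1$, convergence holds for all $\gamma$. Unequal prior weights shift the critical value, which yields a setting that maximizes the mean under symmetric heteroscedastic noise. The behavior at the critical value is left open.

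2020 *Mathematics Subject Classification.* Primary 90C26; Secondary 62L20, 62G07.

*Key words and phrases.* Global optimization, tree-structured Parzen estimator, noisy evaluations, almost sure convergence, phase transition.

## 1. Introduction

In many black-box problems a query returns only a random measurement of the objective. A validation score depends on the training seed, and a simulation output depends on its random inputs. The tree-structured Parzen estimator (TPE) [2], familiar from Optuna [3], is commonly run on such problems unchanged. It takes each measurement at face value and chooses greedily among its candidates [4]. A few unlucky measurements near the optimum can therefore turn its model against the region it should search.

The available guarantees avoid this difficulty. Lee [1] proved convergence of the best noise-free value whenever the sampling density has a non-summable lower bound, called an *exploration floor*. When the good set is a fixed fraction of the history, that argument covers TPE only with one candidate per step. Candidate ranking and noisy evaluations are both posed in [1] as open problems. Watanabe et al. [5] treat ranking for noise-free objectives on countable spaces, after adding an $\epsilon$-greedy step.

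Results that allow noise concern other algorithms. Oliveira et al. [7] analyze the classifier formulation of [6] with a fixed split value, and obtain vanishing average regret after adding a confidence bonus. Zhu et al. [8] combine kernel regression with an explicit exploration term. Abraham et al. [9] place TPE inside a bandit policy that repeats evaluations, and assume that good configurations are proposed with probability bounded below. The single-observation search of [10] requires a sampling density bounded away from zero.

We ask three questions about TPE with noisy responses. **RQ1 (convergence):** does it find a global optimum when the ranking step and the moving empirical split are kept? **RQ2 (sharpness):** for which parameters does it fail? **RQ3 (target):** which function does it optimize? Our answers concern the sampler of Section 2.1, which has an uncapped good set and one deterministic bandwidth for both densities. They require the response density and the bandwidth to satisfy the conditions of Section 2.2.

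*First*, let $w_l,w_g$ be the weights of the prior in the good and bad densities, and put $\gamma_c=w_l/(w_l+w_g)$. The standard weights give $\gamma_c=1/2$. If $\gamma<\gamma_c$, or if $k=1$, the evaluations concentrate almost surely on the global maximizers of the upper $\gamma$-quantile of the response (Theorem 3.3). This includes the original choice $\gamma=0.15$ with any number of candidates. We know of no earlier convergence theorem for TPE under noise without an added exploration device. The conclusion describes all but a vanishing fraction of the evaluations, whereas an exploration floor shows only that neighborhoods of the optimum are visited.

*Second*, if $k\ge2$ and $\gamma>\gamma_c$, every nonempty open set traps the whole run with positive probability, on every instance (Proposition 3.8). The threshold is therefore independent of the objective, the noise level, the dimension and the number $k\ge2$ of candidates.

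*Third*, since the target is a quantile, standard TPE favors noisy regions. It can converge almost surely to the point with the worst mean. A change of prior weights corrects this for symmetric noise (Section 3.4).

Section 2 defines the sampler. Section 3 contains the convergence theory, and Section 4 discusses its scope. The trapping result is proved in Appendix A.

## 2. Preliminaries

2.1. **The TPE sampler.** Let $Q=[-1,1]^n$. Evaluating $x\in Q$ returns a response with survival function $S(x,y)=\mathbb P(Y>y\mid x)$, independently of all earlier draws. Large responses are preferred. Write $X_j$ for the $j$th evaluated point and $Y_j$ for its response. Let $\mathcal F_j$ be generated by all draws up to and including $Y_j$.

The parameters are a fraction $\gamma\in(0,1)$, an integer $k\ge1$, a prior density $p_0$ on $Q$, weights $w_l,w_g>0$, and bandwidths $\sigma_j>0$. Put $\Phi_\sigma(v)=e^{-|v|^2/(2\sigma^2)}$, and let $K_j(\cdot,v)$ be $\Phi_{\sigma_j}(\cdot-v)$ normalized to a probability density on $Q$.

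The first $j_0\ge1$ points are drawn from $p_0$. After $j\ge j_0$ evaluations, the *split value* $\tau_j$ is the $\lceil\gamma j\rceil$th largest response. An index $i\le j$ is *good* if $Y_i\ge\tau_j$ and *bad* otherwise. Set

$$L_j=w_lp_0+\sum_{i\text{ good}}K_j(\cdot,X_i),\qquad G_j=w_gp_0+\sum_{i\text{ bad}}K_j(\cdot,X_i),$$

and let $l_j,g_j$ be the corresponding probability densities. We also write $l_j(A)=\int_A l_j$. TPE draws $k$ independent candidates from $l_j$. The next point $X_{j+1}$ is the candidate with the largest $l_j/g_j$, the first such in case of a tie. Equivalently, it has the largest *score*

$$\rho_j=L_j/T_j,\qquad T_j=L_j+G_j .$$

For $w_l=w_g=1$ this is Algorithm 1 of [4] with uncapped linear splitting, uniform weights, the multivariate kernel and a prescribed bandwidth.

2.2. **Assumptions.** The following are in force throughout.

**Assumption 1.** *The response at $x$ has a density $f(x,\cdot)>0$ on $\mathbb R$. For some $\alpha\in(0,1]$, both $S$ and $f$ are $\alpha$-Hölder on $Q\times I$ for every bounded interval $I$.*

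**Assumption 2.** *The prior $p_0$ is bounded and bounded away from zero.*

**Assumption 3.** *The bandwidths are deterministic and $\sigma_j=O((\log j)^{-4/\alpha})$. For some $\beta\in(0,1/n)$ and all large $j$, $\sigma_j$ is nonincreasing and $j^\beta\sigma_j$ is nondecreasing.*

No moments of the response are required. Assumption 3 admits the classical rate $cj^{-1/(n+4)}$, every schedule $cj^{-\beta}$ with $0<\beta<1/n$, and the log-decay schedule of [1] with exponent at least $4/\alpha$.

The *upper $\gamma$-quantile* $r_\gamma(x)$ is defined by $S(x,r_\gamma(x))=\gamma$. It is continuous in $x$. Put $r_\gamma^*=\max_Q r_\gamma$ and $I=[\min_Q r_\gamma-1,\ r_\gamma^*+1]$. On $Q\times I$ the density $f$ lies between two positive constants.

2.3. **Elementary bounds.** Unnumbered constants $c,C>0$ are deterministic, do not depend on time indices, and may change between occurrences. A quantity is *negligible* if it is $O(j^{-A})$ for every $A$. Assumption 3 gives $cj^{-\beta}\le\sigma_j\le C(\log j)^{-4}$. Hence $\exp(-c\sigma_j^{-1/3})$ is negligible, and remains so when multiplied by powers of $j$ and $1/\sigma_j$. Moreover

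$$\varepsilon_j:=\sigma_j^\alpha+\sqrt{\frac{\log j}{j\sigma_j^n}}\quad\text{satisfies}\quad \varepsilon_j\to0,\quad j\varepsilon_j\to\infty,\quad\sum_j\frac{\varepsilon_j}{j}<\infty .$$

For $x,v\in Q$,

$$(2\pi)^{-n/2}\sigma_j^{-n}\Phi_{\sigma_j}(x-v)\le K_j(x,v)\le C\sigma_j^{-n}\Phi_{\sigma_j}(x-v). \tag{1}$$

The gap in the first inequality is uniformly negligible for $v$ in a compact subset of the interior of $Q$. By (1) and Assumption 2,

$$\rho_j(x)=\gamma_c+o(1)\quad\text{uniformly over }x\text{ with }\min_{i\le j}|x-X_i|\ge\sigma_j\log j. \tag{2}$$

The selected point is one of the $k$ candidates, and the first candidate is selected if it outscores the others. Thus, for every $a$,

$$\begin{aligned}\mathbb P(X_{j+1}\in A\mid\mathcal F_j)&\le k\,l_j(A),\\ \mathbb P(X_{j+1}\in A\mid\mathcal F_j)&\ge l_j(A)\,l_j(\rho_j\le a)^{k-1}\quad\text{if }A\subseteq\{\rho_j>a\}.\end{aligned}\tag{3}$$

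We use four standard results.

- *Hoeffding's lemma:* if $\Delta$ takes values in an interval of length $h$, then $\mathbb Ee^{\kappa(\Delta-\mathbb E\Delta)}\le e^{\kappa^2h^2/8}$.
- *Pinelis's inequality* [14, Theorem 3.5]: a sum of $j$ martingale differences in a separable Hilbert space, each of norm at most $h$, has norm at least $t$ with probability at most $2e^{-t^2/(2jh^2)}$.
- *The conditional Borel–Cantelli lemma* [15]: events $A_j\in\mathcal F_j$ occur infinitely often almost surely on $\{\sum_j\mathbb P(A_{j+1}\mid\mathcal F_j)=\infty\}$.
- *Lévy's zero–one law* [15]: $\mathbb P(A\mid\mathcal F_j)\to\mathbf 1_A$ almost surely for every event $A$ determined by the run.

## 3. Convergence theory

3.1. **The split value converges.** Define a smoothed split value $\theta_j$ by

$$\frac1j\sum_{i\le j}S(X_i,\theta_j)=\gamma,$$

and write $S_j=S(\cdot,\theta_j)$. Then $\theta_j$ lies between the smallest and the largest of the values $r_\gamma(X_i)$, $i\le j$. We first show that the score estimates $S_j$ wherever the data lie.

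**Lemma 3.1 (Calibration).** *For large $j$, with probability at least $1-Cj^{-2}$,*

$$|\tau_j-\theta_j|\le C\varepsilon_j,\qquad\int_Q|\rho_j-S_j|\,T_j\le Cj\varepsilon_j. \tag{4}$$

*This holds, with the same constants, for any rule that chooses each $X_i$ before $Y_i$ is drawn.*

*Proof.* For $y\in I$ let

$$E_y=\sum_{i\le j}\big(\mathbf 1\{Y_i>y\}-S(X_i,y)\big)K_j(\cdot,X_i).$$

The summands are martingale differences in $L^2(Q)$ of norm at most $C\sigma_j^{-n/2}$. Take a grid in $I$ that contains its endpoints, has mesh at most $1/j$, and has $O(j)$ points. By Pinelis's inequality, with probability at least $1-Cj^{-2}$ we have $\|E_y\|_1\le C\|E_y\|_2\le Cj\varepsilon_j$ at every grid point.

If $y$ lies between consecutive grid points $y',y''$, monotonicity of the indicators gives

$$|E_y|\le|E_{y'}|+|E_{y''}|+\frac Cj\sum_{i\le j}K_j(\cdot,X_i).$$

So $\|E_y\|_1\le Cj\varepsilon_j$ for all $y\in I$.

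Integrating $E_y$ shows that $\#\{i\le j:Y_i>y\}$ differs from $\sum_iS(X_i,y)$ by at most $Cj\varepsilon_j$. The latter sum equals $\gamma j$ at $\theta_j$ and has slope at most $-cj$ on $I$. This gives the first bound.

The responses are almost surely distinct. Hence, up to one kernel and a bounded multiple of $p_0$, the function $(\rho_j-S_j)T_j=L_j-S_jT_j$ equals

$$E_{\tau_j}(x)+\sum_{i\le j}\big(S(X_i,\tau_j)-S(x,\theta_j)\big)K_j(x,X_i).$$

The last sum has $L^1$ norm at most $Cj(|\tau_j-\theta_j|+\sigma_j^\alpha)$. □

**Proposition 3.2 (Concentration on a level set).** *For every $\gamma\in(0,1)$ and $k\ge1$, almost surely $\tau_j$ converges to a limit $\tau_\infty\le r_\gamma^*$, and*

$$\frac1j\sum_{i\le j}|r_\gamma(X_i)-\tau_\infty|\to0,\qquad\int|r_\gamma-\tau_\infty|\,l_j\to0,\qquad\int|\rho_j-\gamma|\,l_j\to0 .$$

*Proof.* Almost surely (4) holds for all large $j$. Since $l_j\le T_j/(\gamma j)$, it implies $\int|\rho_j-S_j|\,l_j\le C\varepsilon_j$. Let $V_j=j^{-1}\sum_{i\le j}(S_j(X_i)-\gamma)^2$. By (4) and Hölder continuity,

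$$\int\rho_jL_j=\int\rho_j^2T_j=\sum_{i\le j}S_j(X_i)^2+O(j\varepsilon_j)=j\big(\gamma^2+V_j+O(\varepsilon_j)\big).$$

The selected candidate scores at least as much as the first. Using the upper bound in (3) to pass from $\rho_j$ to $S_j$, we obtain

$$\mathbb E[S_j(X_{j+1})\mid\mathcal F_j]\ge\int\rho_jl_j-C\varepsilon_j\ge\gamma+\frac{V_j}{\gamma}-C\varepsilon_j. \tag{5}$$

Subtracting the equations that define $\theta_j$ and $\theta_{j+1}$ gives

$$S_j(X_{j+1})-\gamma=\sum_{i\le j+1}\int_{\theta_j}^{\theta_{j+1}}f(X_i,y)\,dy .$$

Hence $|\theta_{j+1}-\theta_j|\le C/j$. With $D_j=j^{-1}\sum_{i\le j}f(X_i,\theta_j)\in[c,C]$, it follows that

$$\theta_{j+1}-\theta_j=\frac{S_j(X_{j+1})-\gamma}{jD_j}+O(j^{-1-\alpha}).$$

The martingale part of this recursion has increments $O(1/j)$ and so converges. By (5), the drift is eventually at least $cV_j/j$ minus a summable term. Since $\theta_j$ is bounded, it converges, and $\sum_jV_j/j<\infty$. Also $|V_{j+1}-V_j|\le C/j$, so $V_j\to0$.

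By (4), $\tau_j$ has the same limit as $\theta_j$. Finally, $\int(S_j-\gamma)^2l_j\le C(V_j+\varepsilon_j)$ and $|S_j(x)-\gamma|\ge c|r_\gamma(x)-\theta_j|$. The three limits follow. □

Inequality (5) is a version of Fisher's fundamental theorem of natural selection: the gain is proportional to the variance of fitness. Quantile improvement of a related kind is known for idealized information-geometric algorithms [11].

3.2. **Global convergence below the critical fraction.** Proposition 3.2 allows the sampler to settle at any level. The main result identifies the level.

**Theorem 3.3 (Global convergence under noise).** *Let Assumptions 1–3 hold, and suppose that $\gamma<\gamma_c$ or $k=1$. Then, almost surely,*

(a) *$\tau_j\to r_\gamma^*$;*

(b) *$j^{-1}\sum_{i\le j}\big(r_\gamma^*-r_\gamma(X_i)\big)\to0$ and $\mathbb E[r_\gamma^*-r_\gamma(X_{j+1})\mid\mathcal F_j]\to0$;*

(c) *if $r_\gamma$ has a unique maximizer, the average of the good points converges to it.*

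The idea is as follows. If $\tau_\infty<r_\gamma^*$, nearly all candidates score about $\gamma$, while in some ball a response is good with probability greater than $\gamma$. Good points in that ball should then multiply like $j^\lambda$ with $\lambda>1$, which is impossible. Similar growth of a fitter family drives reinforced branching processes [12].

The obstacle is that unlucky responses lower the score nearby, and ranking then blocks further sampling there. Lemma 3.4 shows that a large enough cluster outgrows this blocking. Lemma 3.5 shows that a small favorable cluster becomes large with probability bounded below. Lemma 3.6 shows that one of these two kinds of cluster is present infinitely often.

*Setup.* Fix $y<r_\gamma^*$. Choose $\delta>0$ and concentric closed balls $B_1\subset\dots\subset B_5$, with distinct positive radii and inside the interior of $Q$, such that

$$S(x,y)\ge\gamma+3\delta\qquad(x\in B_5).$$

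Put $a=\gamma+\delta$ and $b=\gamma+2\delta$. If $k\ge2$, take $\delta$ small enough that $a<\gamma_c$. Let $c_\eta=(2\pi)^{-n/2}\int e^{-\eta|t|-|t|^2/2}dt$. Choose $\eta\in(0,1)$ small, and then $\lambda$, so that

$$1<\lambda<\lambda_0:=\frac{\gamma+3\delta}{\gamma}(1-\eta)^{k-1}c_\eta .$$

For an integer $J\ge j_0$ define the stopping time

$$\zeta=\inf\{j\ge J:\ \tau_j>y\ \text{ or }\ l_j(\rho_j>a)>\eta\}.$$

Our goal is to show that $\mathbb P(\zeta=\infty)=0$.

Let $\xi_i=\mathbf 1\{Y_i>y\}$. A primed sum runs only over indices with $X_i\in B_5$. For these indices, $\xi_i$ has conditional mean at least $\gamma+3\delta$ given $\mathcal F_{i-1}$ and $X_i$. For $x\in\mathbb R^n$ define

$$z_j(x,\sigma)={\sum_{i\le j}}'(\xi_i-a)\Phi_\sigma(x-X_i),\qquad u_j(x,\sigma)={\sum_{i\le j}}'(b-\xi_i)\Phi_\sigma(x-X_i).$$

Call $x\in Q$ *favored* at time $j$ if $k=1$ or $\rho_j(x)>a$. For large $j$ with $J\le j<\zeta$, three facts hold.

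(F1) Every $i\le j$ with $\xi_i=1$ is good.

(F2) On the favored set, $X_{j+1}$ has conditional density at least $(1-\eta)^{k-1}L_j/(\gamma j+C)$.

(F3) Every $x\in B_4$ with $z_j(x,\sigma_j)\ge0$ is favored.

The first two follow from the definition of $\zeta$ and from (3). For the third, let $k\ge2$. By (F1) and (1), up to a negligible error on $B_4$,

$$L_j-aT_j\ge(\gamma_c-a)(w_l+w_g)p_0+(2\pi)^{-n/2}\sigma_j^{-n}z_j(\cdot,\sigma_j).$$

The first term on the right is bounded away from zero, which proves (F3).

From now on $s\ge J$ is a large time. For a site $x_0\in\mathbb R^n$ and for $j\ge s$ put

$$\chi(v)=e^{-\eta|v-x_0|/\sigma_s},\qquad\omega_j=j^{-1}(s/j)^\lambda .$$

We attach four $\mathcal F_s$-measurable numbers to the pair $(s,x_0)$:

$$Z=z_s(x_0,\sigma_s),\qquad W={\sum_{i\le s}}'\chi(X_i),\qquad M={\sum_{i\le s}}'\xi_i\chi(X_i),$$

$$\Lambda=\sum_{j\ge s}\omega_j\sigma_j^{-n}\int_{\mathbb R^n}\chi(x)\,u_s(x,\sigma_j)^+dx .$$

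Here $W$ counts the points near $x_0$ and $M$ counts the successes among them. The number $\Lambda$ bounds the blocking that past responses can cause at all future bandwidths.

Since $\log\chi$ is $(\eta/\sigma_s)$-Lipschitz and $\sigma_j\le\sigma_s$,

$$c_\eta\chi(v)\le(2\pi)^{-n/2}\sigma_j^{-n}\int\chi(x)\Phi_{\sigma_j}(x-v)\,dx\le C\chi(v). \tag{6}$$

Since $(\sigma_s/\sigma_j)^n\le(j/s)^{\beta n}$ and $\beta n<\lambda$,

$$\sum_{j\ge s}\omega_j\le C,\qquad\sum_{j\ge s}\omega_j\sigma_j^{-n}\int\chi\le C_0. \tag{7}$$

Using also $b-\xi_i\le1-\xi_i$ and $\Phi_{\sigma_s}(x_0-v)\le e^{1/2}\chi(v)$, we get

$$\Lambda\le C{\sum_{i\le s}}'(1-\xi_i)\chi(X_i),\qquad Z\le2M. \tag{8}$$

In the next two lemmas $x_0$ is an $\mathcal F_s$-measurable point of $B_3$.

**Lemma 3.4 (Large clusters).** *There is a constant $C_1$ such that, for large $s$, $\mathbb P(\zeta=\infty\mid\mathcal F_s)\le1/2$ whenever*

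$$M\ge C_1(1+\Lambda). \tag{I}$$

*If $k=1$, then for large $s$ the condition $M\ge1$ implies $\mathbb P(\zeta=\infty\mid\mathcal F_s)\le1-c$.*

*Proof.* For $j\ge s$ let

$$m_j={\sum_{i\le j}}'\xi_i\chi(X_i),\qquad P_j(x)=(2\pi)^{-n/2}\sigma_j^{-n}{\sum_{i\le j}}'\xi_i\Phi_{\sigma_j}(x-X_i).$$

Let $s\le j<\zeta$. Then $P_j\le L_j$ on $Q$ by (F1), and $\int\chi P_j\ge c_\eta m_j$ by (6). The complement of $B_4$ contributes at most $je^{-c/\sigma_s}$ to this integral.

At a point of $B_4$ that is not favored, $z_j(x,\sigma_j)<0$ by (F3). The identity $u_j+z_j=\delta\sum'_{i\le j}\Phi_{\sigma_j}(x-X_i)$ then gives $P_j(x)\le C\sigma_j^{-n}u_j(x,\sigma_j)^+$. So the integral of $\chi P_j$ over the favored part of $B_4$ is at least $c_\eta m_j-Ce_j$, where

$$e_j=\sigma_j^{-n}\int\chi(x)\,u_j(x,\sigma_j)^+dx+je^{-c/\sigma_s}.$$

If $k=1$, the first term of $e_j$ is omitted.

Fix $\kappa\in(0,1)$ with $(1-\kappa/2)\lambda_0>\lambda$. By (F2), for large $s$,

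$$(1-\kappa/2)\,\mathbb E[m_{j+1}-m_j\mid\mathcal F_j]\ge\frac{\lambda m_j-C_2e_j}{j}. \tag{9}$$

Let $d_j=\prod_{i=s}^{j-1}(1+\lambda/i)^{-1}$, so that $d_j\le C(s/j)^\lambda$. For $\Delta\in[0,1]$ and $t\in[0,\kappa]$ we have $e^{-t\Delta}\le1-t(1-\kappa/2)\Delta$. Apply this with $\Delta=m_{j+1}-m_j$ and $t=\kappa d_{j+1}$. Together with (9) and $d_{j+1}(1+\lambda/j)=d_j$, it shows that

$$\mathbf 1\{\zeta\ge j\}\exp\Big(-\kappa d_jm_j-\kappa C_2\sum_{i=s}^{j-1}\frac{d_{i+1}e_i}{i}\Big),\qquad j\ge s,$$

is a supermartingale. Because $m_j\le j$ and $\lambda>1$, we have $d_jm_j\to0$. Fatou's lemma gives

$$\mathbb E\Big[\mathbf 1\{\zeta=\infty\}\exp\Big(-C\sum_{j\ge s}\omega_je_j\Big)\,\Big|\,\mathcal F_s\Big]\le e^{-\kappa M}. \tag{10}$$

The second terms of the $e_j$ contribute at most $Cse^{-c/\sigma_s}=o(1)$ to the sum. This proves the statements for $k=1$.

For $k\ge2$, use $u_j^+\le u_s^++(u_j-u_s)^+$. Fix $x$ and $\sigma$. A nonzero increment of $u_j(x,\sigma)$ has the form $(b-\xi_i)\Phi$, with $\Phi\in[0,1]$ determined by $X_i$, and has conditional mean at most $-\delta\Phi$. By Hoeffding's lemma, $\exp(8\delta(u_j-u_s))$ is a supermartingale. Hence

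$$\mathbb E\big[(u_j-u_s)(x,\sigma)^+\mid\mathcal F_s\big]\le\frac1{8\delta}.$$

By (7) and Markov's inequality, $\sum_j\omega_je_j\le\Lambda+C$ with conditional probability at least $3/4$. Now (10) yields

$$\mathbb P(\zeta=\infty\mid\mathcal F_s)\le\tfrac14+e^{C(1+\Lambda)-\kappa M}.$$

Under (I), this is at most $1/2$ if $C_1$ is large. □

**Lemma 3.5 (Small clusters).** *Given $\delta_1,c_1\in(0,1/3]$ and $R>0$, there is $c>0$ such that, for large $s$, $\mathbb P(\zeta=\infty\mid\mathcal F_s)\le1-c$ whenever*

$$Z\ge\delta_1W+c_1\quad\text{and}\quad W\le R. \tag{II}$$

*Proof.* Let $U$ be the ball of radius $\varepsilon\sigma_s$ about $x_0$. A Gaussian decays faster than an exponential. So we can fix $\varepsilon\in(0,1/3]$, independent of $s$ by scaling, such that

$$|\Phi_\sigma(x-v)-\Phi_{\sigma_s}(x_0-v)|\le\delta_1\chi(v)$$

for all $v\in\mathbb R^n$, $x\in U$ and $\sigma\in[(1-\varepsilon)\sigma_s,\sigma_s]$. In particular $\Phi_\sigma(x-v)\le2\chi(v)$. By Assumption 3, $\sigma_j$ lies in this range for $s\le j\le(1+\varepsilon)s$. For large $s$ we have $U\subset B_4$.

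Call an index $i>s$ a *hit* if $X_i\in U$ and $\xi_i=1$. Let $H_j$ be the sum of $\chi(X_i)$ over the non-hits $s<i\le j$. Hits increase $z_j$, so (II) gives

$$z_j(x,\sigma_j)\ge Z-\delta_1W-2H_j\ge c_1-2H_j\qquad(x\in U,\ s\le j\le(1+\varepsilon)s). \tag{11}$$

Suppose that the $h$th hit occurs at a time $s'\le(1+\varepsilon)s$ with $H_{s'}\le c_1/4$. For the pair $(s',x_0)$ we then have $M\ge he^{-1/2}$, and $\Lambda\le C(R+1)$ by (8). Fix $h$, independent of $s$, so large that this implies (I) at time $s'$.

We try to obtain the hits in $h$ consecutive rounds. A round ends as soon as one of the following happens:

1. time $\zeta$ has been reached;
2. a hit occurs;
3. $H_j$ has increased during the round by more than $c_1/(4h)$;
4. the round has lasted $\lfloor\varepsilon s/h\rfloor$ steps.

A new round starts only after a hit.

While a round is in progress, (11) gives $z_j(\cdot,\sigma_j)\ge c_1/2$ on $U$. So $U$ is favored and $L_j\ge c\sigma_s^{-n}$ on $U$. By (F2), the next evaluation is a hit with conditional probability at least $c/s$.

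Also $\sum_{i\le j}\chi(X_i)\le R+h+2$, since points outside $B_5$ have negligible total weight. By (1), (3) and (6), $\mathbb E[\chi(X_{j+1})\mid\mathcal F_j]\le C/s$.

Condition on the history at the start of a round, and let $D$ be its length. Outcome 2 has probability at least $c\,\mathbb ED/s$. By Markov's inequality, outcomes 3 and 4 each have probability at most $C\,\mathbb ED/s$. The four outcomes are exhaustive, so

$$1\le\mathbb P(\text{outcome 1})+C\,\mathbb P(\text{outcome 2}).$$

Thus each round ends in outcome 1 or 2 with conditional probability at least $c$. With probability at least $c^h$, either $\zeta$ is reached or (I) holds at the stopping time $s'$. Lemma 3.4, applied on each event $\{s'=j\}$, completes the proof. □

Call $s$ *ready* if some $x_0\in B_3$ satisfies (I) or (II). The quantities $Z,W,M,\Lambda$ are continuous in $x_0$. Such points therefore form a compact set, and one can be selected $\mathcal F_s$-measurably.

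**Lemma 3.6 (Clusters recur).** *Let $k\ge2$ and $\gamma<\gamma_c$. The constants $\delta_1,c_1,R$ can be chosen so that, almost surely on $\{\zeta=\infty\}$, infinitely many times are ready.*

*Proof.* We average over the site $x_0$. Define

$$\varphi(x)=e^{-\operatorname{dist}(x,B_2)/\sqrt{\sigma_s}},\qquad\langle F\rangle=\sigma_s^{-n}\int_{\mathbb R^n}\varphi F .$$

Let $\varphi_i=\varphi(X_i)\mathbf 1\{X_i\in B_5\}$ and $N_s=\sum_{i\le s}\varphi_i$. The function $\log\varphi$ is $\sigma_s^{-1/2}$-Lipschitz. Hence, for large $s$, all $j\ge s$ and all $v$,

$$\varphi(v)\le\sigma_j^{-n}\int\varphi(x)\Phi_{\sigma_j}(x-v)\,dx\le C\varphi(v),\qquad\big\langle e^{-\eta|\cdot-v|/\sigma_s}\big\rangle\le C\varphi(v). \tag{12}$$

*Step 1: two averaged estimates.* Suppose that adapted increments satisfy $|\Delta_i|\le A\varphi_i$ and $\mathbb E[\Delta_i\mid\mathcal F_{i-1},X_i]\le\mu\varphi_i$. Let $t>0$. Hoeffding's lemma with $\kappa=2t/A^2$, the bound $\varphi_i^2\le\varphi_i$, and Markov's inequality give

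$$\mathbb P\Big(\sum_{i\le s}\Delta_i>(\mu+t)N_s+\frac{A^2}{t}\log s\Big)\le s^{-2}. \tag{13}$$

By (12), the increments of $i\mapsto\langle z_i(\cdot,\sigma_s)\rangle$ are at most $C\varphi_i$ in absolute value and have conditional mean at least $2\delta\varphi_i$. Apply (13) to their negatives. Almost surely, for all large $s$,

$$\langle Z\rangle\ge\delta N_s-C\log s. \tag{14}$$

Next fix $R_0\ge1$. Define $\psi$ by $\psi(0)=0$ and $\psi'(v)=\min(v^+/R_0,1)$. Then $\psi$ is nonnegative and 1-Lipschitz, and

$$v^+\le R_0+\psi(v),\qquad\psi(v+\Delta)\le\psi(v)+\psi'(v)\Delta+\frac{\Delta^2}{2R_0}.$$

For $0\le i\le s$ set

$$\Psi_i=\sum_{j\ge s}\omega_j\sigma_j^{-n}\int\varphi(x)\,\psi(u_i(x,\sigma_j))\,dx .$$

The increments of $u_i(x,\sigma_j)$ have nonpositive conditional mean and absolute value at most $\Phi_{\sigma_j}(x-X_i)\le1$. By (7) and (12), the increments of $\Psi_i$ have absolute value at most $C\varphi_i$ and conditional mean at most $C\varphi_i/R_0$. Here $C$ does not depend on $R_0$.

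By (7), Fubini's theorem and (12), $\langle(\Lambda-C_0R_0)^+\rangle\le C\Psi_s$. Apply (13) with $t=1/R_0$. Almost surely, for all large $s$,

$$\langle(\Lambda-C_0R_0)^+\rangle\le C_3\Big(\frac{N_s}{R_0}+R_0\log s\Big), \tag{15}$$

where $C_3$ does not depend on $R_0$.

*Step 2: choice of constants.* By (12), $\langle W\rangle\le CN_s$. Choose $\delta_1\in(0,(1-a)/3]$ so that $\delta_1\langle W\rangle\le\delta N_s/8$.

Let $\Theta(x)=\sum'_{i\le s}\Phi_{\sigma_s}(x-X_i)$. Subadditivity of $\min(\cdot,c_1)$ gives

$$\langle\min(\Theta,c_1)\rangle\le N_s\int\min(e^{-|t|^2/2},c_1)\,e^{|t|}\,dt .$$

The integral tends to zero with $c_1$. Choose $c_1\in(0,(1-a)/3]$ so that it is at most $\delta/8$. Finally take $R_0\ge\max(1,16C_1C_3/\delta)$, and then $R\ge2$ with

$$\frac{\delta_1R}{4C_1}\ge1+C_0R_0 .$$

*Step 3: the case of many points.* We claim that every large $s$ satisfying (14), (15) and $N_s\ge(\log s)^2$ is ready.

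Let $\mathcal A=\{x_0\in B_3:Z\ge\delta_1W+c_1\}$. Since $Z\le\Theta$, we have $Z\le\delta_1W+\min(\Theta,c_1)$ on $B_3\setminus\mathcal A$. The complement of $B_3$ contributes at most $Cse^{-c/\sqrt{\sigma_s}}=o(1)$ to $\langle Z\rangle$. By (14) and Step 2,

$$\langle Z\mathbf 1_{\mathcal A}\rangle\ge\delta N_s/2 .$$

Suppose that $s$ is not ready. On $\mathcal A$, the failure of (II) gives $W>R$, and so $Z>\delta_1R$. The failure of (I) and the second bound in (8) give $\Lambda>Z/(2C_1)-1$. By the choice of $R$, it follows that $\Lambda-C_0R_0\ge Z/(4C_1)$ on $\mathcal A$. Now (15) yields

$$\frac{\delta N_s}{8C_1}\le\frac{\delta N_s}{16C_1}+C_3R_0\log s .$$

This is false for large $s$, which proves the claim.

*Step 4: the case of few points.* It remains to consider the event that $\zeta=\infty$ and $N_s<(\log s)^2$ for all large $s$. On it, $B_2$ contains fewer than $(\log s)^2$ of the first $s$ points.

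Let $\Omega_s$ be the set of $x\in B_1$ at distance more than $\sigma_s^{2/3}$ from each of $X_1,\dots,X_s$. Since $(\log s)^2\sigma_s^{2n/3}\to0$, eventually $\Omega_s$ has at least half the volume of $B_1$. For large $s$ we have $\sigma_s^{2/3}\ge\sigma_s\log s$. Hence $\Omega_s$ is favored, by (2) and $a<\gamma_c$.

By (F2) and $L_s\ge w_lp_0$,

$$\mathbb P(X_{s+1}\in\Omega_s,\ \xi_{s+1}=1\mid\mathcal F_s)\ge c/s .$$

By the conditional Borel–Cantelli lemma this happens infinitely often. When it does, consider the pair $(s+1,X_{s+1})$. The earlier points have total weight at most $s\exp(-\eta\sigma_s^{-1/3})=o(1)$. Thus $W=1+o(1)$ and $Z=1-a+o(1)$, and (II) holds for large $s$. □

*Proof of Theorem 3.3.* Almost surely on $\{\zeta=\infty\}$, we have $\mathbb P(\zeta=\infty\mid\mathcal F_s)\le1-c$ for infinitely many $s$. For $k\ge2$ this follows from Lemmas 3.4–3.6. For $k=1$, the event $\{X_s\in B_1,\ \xi_s=1\}$ has conditional probability at least $c/s$ and so occurs infinitely often. Lemma 3.4 then applies with $x_0=X_s$.

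By Lévy's zero–one law, the same conditional probability tends to $1$ almost surely on $\{\zeta=\infty\}$. Hence $\mathbb P(\zeta=\infty)=0$ for every $J$.

By Proposition 3.2, almost surely on $\{\tau_\infty<y\}$ there is a $J$ for which $\zeta=\infty$. So $\tau_\infty\ge y$ almost surely. Letting $y\uparrow r_\gamma^*$ along a sequence proves (a). Part (b) follows from Proposition 3.2 and the upper bound in (3).

For (c), part (b) shows that only $o(j)$ of the first $j$ points lie outside any given neighborhood of the maximizer, while there are at least $\gamma j$ good points. □

*Remark 3.7 (Relation to [1]).* Suppose that $k\ge2$ and that the level sets of $\rho_j$ have measure zero. As noted in [1], the selected point then has density $k\,l_jF_j^{k-1}$, where $F_j(x)=l_j(\rho_j<\rho_j(x))$. Under $l_j$ the variable $F_j$ is uniform on $[0,1]$, so this density has essential infimum zero. There is thus no exploration floor. In its place, the proof uses the fact that unexplored points score about $\gamma_c$ and typical candidates score about $\gamma$.

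3.3. **Sharpness of the threshold.** When that comparison is reversed, an exploratory candidate almost always loses the ranking.

**Proposition 3.8 (Trapping above the critical fraction).** *Let Assumptions 1–3 hold, with $k\ge2$ and $\gamma>\gamma_c$. For every nonempty relatively open $U\subseteq Q$,*

$$\mathbb P(X_j\in U\text{ for all }j)>0 .$$

*Proof.* The proof is given in Appendix A. □

**Corollary 3.9 (Quantile threshold).** *Let Assumptions 1–3 hold, with $k\ge2$, $\gamma\ne\gamma_c$ and $r_\gamma$ nonconstant. Then $\tau_j\to r_\gamma^*$ almost surely if and only if $\gamma<\gamma_c$.*

*Proof.* Sufficiency is Theorem 3.3. For necessity, apply Propositions 3.8 and 3.2 to a set $U$ with $\sup_Ur_\gamma<r_\gamma^*$. □

*Remark 3.10 (Why a continuum helps).* On the space $\{1,2\}$, with point masses as kernels and a uniform prior, TPE with $k\ge2$ can be trapped for every $\gamma$. Fix $y_0<r_\gamma(1)$ and an integer $N>w_l/\gamma$. As in Appendix A, we may prescribe the start of the run: $N$ evaluations at 2 with responses below $y_0$, followed by $T$ evaluations at 1.

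By the strong law, with probability tending to one as $T\to\infty$, we have $\tau_j>y_0$ from time $N+T$ until 2 is next evaluated. During that period $\rho_j(2)<\gamma/2<\rho_j(1)$. So 2 is selected only if all candidates equal 2, which has probability at most $(w_l/(\gamma j))^k$. The sum of these bounds over $j\ge N+T$ tends to zero, so 2 is abandoned forever with positive probability.

On a continuum, the shrinking bandwidth keeps offering new trials. This resembles the free exploration enjoyed by greedy bandit policies with many arms [13].

3.4. **What TPE optimizes.** Consider responses

$$Y=r(x)+v(x)\,\Xi,$$

where $r$ and $v>0$ are $\alpha$-Hölder and $\Xi$ has a fixed positive, locally Lipschitz density. Assumption 1 holds, and $r_\gamma=r+t_\gamma v$, where $\mathbb P(\Xi>t_\gamma)=\gamma$.

**Corollary 3.11 (Vanishing average regret).** *In this model, under Assumptions 2 and 3,*

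$$\frac1j\sum_{i\le j}\big(\max_Q r-r(X_i)\big)\to0\quad\text{almost surely}$$

*in each of the following cases:*

(i) *$v$ is constant, and $\gamma<\gamma_c$ or $k=1$;*

(ii) *$\Xi$ has median zero, $\gamma=1/2$ and $w_l>w_g$, with no further restriction on $v$ or $k$.*

*Proof.* In both cases Theorem 3.3 applies and $r_\gamma-r$ is constant. □

With the standard parameters, a varying noise level can reverse the preference between points. Take $n=1$, $r(x)=-x/2$, $v(x)=2+x$, standard normal $\Xi$, equal prior weights and $\gamma=0.15$. Then $t_\gamma>1$, so $r_\gamma$ is strictly increasing. By Theorem 3.3, TPE concentrates almost surely at $x=1$, the point with the smallest mean response.

## 4. Discussion and conclusion

For the sampler studied here, global convergence under noise is decided, away from equality, by a comparison of two numbers. The empirical split forces typical candidates to score about $\gamma$. The prior gives unexplored points the score $\gamma_c$. If $\gamma_c$ is the larger, greedy ranking explores enough to make the whole sampling distribution concentrate on the global maximizers of $r_\gamma$. If it is the smaller, ranking destroys a guarantee that the single-candidate sampler has.

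The results also separate two design choices. The fraction $\gamma$ selects the quantile that is optimized, and the prior weights determine which fractions are safe. With equal weights and $k\ge2$, every fraction below the threshold rewards variance under symmetric noise. Corollary 3.11(ii) removes that bias without repeated evaluations.

Several questions remain open. We do not settle the case $\gamma=\gamma_c$ with $k\ge2$, and the proof gives no rate. Assumption 1 excludes exact evaluations, although Corollary 3.11(i) applies to a deterministic Hölder objective once Gaussian noise of any fixed positive variance is added to the recorded values. Finally, library implementations often cap the good set, choose bandwidths from the data, or treat coordinates separately [4]. Our theorems do not cover those variants.

## Appendix A. Proof of Proposition 3.8

Choose $x_1\in U$ in the interior of $Q$. Since $S(x_1,r_\gamma(x_1))=\gamma>\gamma_c$, there are $R,\delta>0$ such that the closed ball $B(x_1,3R)$ lies in $U$ and

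$$S(x,r_\gamma(x'))\ge\gamma_c+2\delta\qquad\text{for all }x,x'\in B(x_1,3R). \tag{16}$$

*Prescribing the start.* Let $T=2^{m_0}\ge j_0$. Consider the modified run in which $X_1,\dots,X_T$ are independent and uniform on $B(x_1,R)$, after which TPE takes over.

In the original run, a set $A$ of positive volume receives the next point with positive conditional probability. Indeed this probability is $\int_Ap_0$ during initialization and at least $l_j(A)^k$ afterwards. By induction, the law of the first $T$ observations in the modified run is absolutely continuous with respect to their original law. The later transitions are identical. It therefore suffices to prove the claim for the modified run with some large $m_0$.

Let $\nu$ be the first $j\ge T$ at which (4) fails or $X_j\notin B(x_1,2R)$. By Lemma 3.1, the probability that (4) fails at some $j\ge T$ is $O(1/T)$.

*Few candidates have a low score.* Let $T\le j<\nu$. All observations lie in $B(x_1,2R)$ and $\theta_j\le\max_{i\le j}r_\gamma(X_i)$. So (16) gives $S_j\ge\gamma_c+2\delta$ on $B(x_1,3R)$. The $l_j$-mass outside that ball is $O(1/j)$. By (4) and Markov's inequality,

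$$l_j(\rho_j\le\gamma_c+\delta)\le C\varepsilon_j. \tag{17}$$

*Long steps are summable.* Generate each candidate by first choosing a component of the mixture $l_j$. If the selected candidate comes from the kernel at $X_i$, call $i$ the *parent* of $j+1$. If it comes from the prior, its parent is the index of a nearest earlier point. For each $i\le j$,

$$\mathbb P(i\text{ is the parent of }j+1\mid\mathcal F_j)\le\frac{k(1+w_l)}{\gamma j}. \tag{18}$$

Call the step *long* if $X_{j+1}$ is farther than $\sigma_j\log j$ from its parent point. A long step from a kernel has negligible probability. A long step from the prior lands at a point with score at most $\gamma_c+\delta$, by (2). Such a candidate can be selected only if the other $k-1$ candidates also score at most $\gamma_c+\delta$.

By (17), for $T\le j<\nu$ the conditional probability of a long step is therefore at most a negligible term plus

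$$\frac{kw_l}{\gamma j}(C\varepsilon_j)^{k-1}\le\frac{C\varepsilon_j}{j}.$$

These bounds are summable. Hence, with probability tending to one as $m_0\to\infty$, no step from a time $j\in[T,\nu)$ is long.

*Short steps do not travel far.* Fix $m\ge m_0$. Consider chains $2^m<i_1<\dots<i_m\le2^{m+1}$ in which each index is the parent of the next. By (18) and successive conditioning, the expected number of such chains is at most

$$\binom{2^m}{m}\Big(\frac C{2^m}\Big)^{m-1}\le\frac{2^mC^{m-1}}{m!}.$$

This is summable in $m$. So, with probability tending to one, every line of ancestors has fewer than $m$ indices in $(2^m,2^{m+1}]$, for all $m\ge m_0$.

*Conclusion.* For large $m_0$, three events hold together with positive probability: (4) never fails after time $T$, no step from a time in $[T,\nu)$ is long, and the bound on ancestors holds.

Suppose that $\nu<\infty$ on their intersection, and trace the ancestors of $\nu$ back to an index at most $T$. A step into the block $(2^m,2^{m+1}]$ has length at most $\sigma_{2^m}\log2^{m+1}\le Cm^{-3}$. Therefore

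$$|X_\nu-x_1|\le R+C\sum_{m\ge m_0}m^{-2}<2R$$

for large $m_0$. This contradicts the definition of $\nu$. So $\nu=\infty$ with positive probability, and on that event every evaluated point lies in $U$. □
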